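# Concave Relaxations of Submodular Functions via Separation of NP Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when monotone submodular functions have concave relaxations that can be evaluated efficiently. Such relaxations reduce online submodular maximization to online convex optimization, but are known only for structured classes. We prove that all explicit monotone submodular functions have them, with a constant ratio, if and only if every disjoint pair of NP/poly languages can be separated by polynomial-size circuits. If all pairs are separable, the ratio $1-1/e$ is attained over every matroid. Otherwise, and in particular if one-way functions exist, one fixed family of functions admits no constant ratio, however much time is spent designing its relaxation. Given one-way permutations, the loss is polynomial. We also treat bounded curvature, and show that the obstruction disappears when the evaluator remembers its past answers.

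## 1 Introduction

In online submodular maximization (OSM), a player repeatedly picks an independent set of a matroid and then receives a submodular reward. Si Salem, Özcan, Nikolaou, Terzi and Ioannidis [1] reduce OSM to online convex optimization (OCO) whenever the rewards satisfy a *sandwich property*. Each reward $f$ must have a concave relaxation $\tilde f$ that dominates $f$ at integral points, and rounding a fractional point must recover an $\alpha$ fraction of $\tilde f$. They verify this property for weighted threshold potentials (WTP). They close by asking for a general way to construct such relaxations, and whether bounded curvature can be exploited.

The difficulty is computational. The concave closure always gives $\alpha=1-1/e$, but it is hard to evaluate. The multilinear extension is within a constant factor of it and can be sampled, but it is not concave. Many concave functions lie near these two, and hardness of one says nothing about the others. Moreover, a relaxation can be tailored to the reward, as the WTP relaxation is. Query lower bounds cannot address this, because a fixed reward can be built into the evaluator.

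Our results are as follows.

- We characterize when tractable relaxations exist. Every explicit monotone submodular function has one with a constant ratio if and only if all disjoint NP/poly pairs are separable, and in that case the ratio $1-1/e$ is available (Theorem 1).
- Consequently, if factoring is hard or one-way functions exist, some explicit family has no tractable relaxation with any constant ratio. With one-way permutations, even the ratio $n^{-\gamma}$ is impossible for some $\gamma>0$ (Theorem 2).
- A single method that takes the reward's circuit as input exists if and only if NP $\subseteq$ P/poly (Theorem 3). For curvature $c$, an inseparable pair rules out any constant improvement on the trivial ratio $1-c$ (Theorem 4).
- With no complexity assumption, an evaluator with memory can simulate a constant-ratio relaxation of every monotone submodular function, up to an arbitrarily small additive term (Theorem 5).

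Secs. 2–4 cover earlier work, background and definitions. Sec. 5 presents the characterization and Sec. 6 its extensions. The longer proofs are in the appendices.

## 2 Related Work

**Concave Relaxations.** Tractable relaxations are known for coverage functions [2], sums of weighted matroid rank functions [3, 6], WTP functions [1], and sums of submodular terms of bounded arity [7]. For general rewards, the concave closure and Wolsey's extension are hard to evaluate [3, 4, 8]. Those hardness results concern particular relaxations, whereas ours concern all of them.

**Convex Methods without a Fixed Relaxation.** Sublinear $(1-1/e)$-regret, up to an arbitrarily small loss in the ratio, is achievable for general rewards using linear surrogates that depend on the algorithm's iterates [9, 10]. Buchbinder, Naor and Wajc [11] run cutting-plane methods with an approximate separation routine. Our lower bounds do not restrict these algorithms. Kerger et al. [12] convert additively inexact first-order answers into consistent ones, with an error that grows with the number of queries. Theorem 5 is a multiplicative counterpart in which the constant factor does not compound. It combines approximate demand oracles [13] with the duality idea of Carr and Vempala [14].

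**Lower-Bound Techniques.** The closest earlier result is by Dughmi and Vondrák [15]. They amplify a symmetry gap [16] along nested hidden sets to rule out maximal-in-distributional-range mechanisms in the value oracle model. This covers relaxations that equal the expected reward of a fixed rounding scheme. We borrow the idea of nested amplification. From Dobzinski and Vondrák [17] we take the encoding of NP witnesses as hidden sets by list-decodable codes. From Balcan and Harvey [18] we take the planting of many nearly disjoint low-value sets in one function.

**Disjoint NP Pairs.** These pairs arise in the complexity of public-key cryptography [19] and in proof complexity [20]. An inseparable pair implies NP $\not\subseteq$ P/poly, and the converse is not known. We know of no earlier connection between such pairs and concave relaxations of submodular functions.

## 3 Technical Preliminary

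**Extensions.** All rewards are monotone and submodular, with $f(\emptyset)=0$. We identify sets with their indicator vectors. For $y\in[0,1]^n$, the *multilinear extension* $F(y)$ is the expectation of $f$ under independent rounding of $y$. The *concave closure* $f^+(y)$ is the largest expectation of $f$ under a distribution with marginals $y$. *Wolsey's extension* is the concave function
$$f^*(y)=\min_S\Big\{f(S)+\sum_i y_i\big(f(S\cup\{i\})-f(S)\big)\Big\}.$$
By [3, 4],
$$(1-1/e)f^*\le F\le f^+\le f^*. \tag{1}$$
Over any matroid polytope, swap rounding $\Xi$ preserves marginals and satisfies $\mathbb E f(\Xi(y))\ge F(y)$ [5].

**Disjoint Pairs.** A *pair* consists of disjoint languages Yes and No in NP/poly. Thus each has polynomial-length witnesses, checked by polynomial-size circuits. The pair is *separable* if polynomial-size circuits accept all of Yes and reject all of No. Cryptographic assumptions below are also against polynomial-size circuits.

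**Algorithmic Tools.** We use three published results.

- **(T1)** Given $m$ distinct points of $\mathbb F^2$, all polynomials of degree less than $d$ through more than $\sqrt{dm}$ of them can be listed in time $\mathrm{poly}(m,|\mathbb F|)$ [21].
- **(T2)** For every $w$ and $\eta>0$, there is a binary code for $w$-bit messages whose length, encoding time, and time for list decoding from agreement $1/2+\eta$ are $\mathrm{poly}(w,1/\eta)$ [22].
- **(T3)** Rational-valued submodular functions can be minimized in polynomial time [23].

## 4 Problem Formulation

A family $f_n:2^{[n]}\to\mathbb N$ of rewards is *explicit* if it is computed by circuits of size $\mathrm{poly}(n)$. By scaling, rational values with a common denominator are also allowed. Let $\mathcal X\subseteq\{0,1\}^n$ be a matroid and $\mathcal Y=\mathrm{conv}(\mathcal X)$.

**Definition 1.** A concave function $\tilde f:\mathcal Y\to\mathbb R$ is a *relaxation of $f$ with ratio $\alpha$* if, for some marginal-preserving randomized rounding $\Xi:\mathcal Y\to\mathcal X$,
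$$\tilde f(x)\ge f(x)\quad(x\in\mathcal X),\qquad \mathbb E f(\Xi(y))\ge\alpha\tilde f(y)\quad(y\in\mathcal Y).$$
An *$\varepsilon$-evaluator* is a circuit $\Gamma$ with $\tilde f(y)\le\Gamma(y)\le(1+\varepsilon)\tilde f(y)$ whenever the coordinates of $y\in\mathcal Y$ are multiples of $2^{-n}$.

The two inequalities are the sandwich property of [1], whose roundings for WTP functions also preserve marginals. Some such condition is necessary for a single reward, since otherwise $\Xi$ could ignore $y$ and output a maximizer.

Our lower bounds only use that $\Xi(y)$ lies in the support of $y$. They place no limit on the cost of rounding or of finding $\Gamma$. The relaxations in our positive results are Lipschitz, as [1] additionally requires.

## 5 Concave Relaxations via Separation of NP Pairs

**Theorem 1.** *The following statements are equivalent.*

*(a) Every disjoint NP/poly pair is separable.*

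*(b) For every explicit family and every fixed $\varepsilon>0$, there are relaxations with polynomial-size $\varepsilon$-evaluators that have ratio $1-1/e$ over every matroid under swap rounding.*

*(c) For every explicit family and every sequence of uniform matroids, there are relaxations with some constant ratio $\alpha>0$ and polynomial-size $0.01$-evaluators.*

In (b), the relaxation and the degree of the polynomial may depend on $\varepsilon$.

**Corollary 1.** *Suppose that NP $\cap$ coNP $\not\subseteq$ P/poly (for example, because factoring is hard), or that one-way functions exist. Then (c) fails.*

*Proof.* In the first case, use a hard language and its complement. In the second, let Yes be the range of a pseudorandom generator from $w$ to $3w$ bits [24]. As in Naor's commitment [25], let No be Yes shifted by a fixed string that is not the XOR of two outputs. Such a string exists by counting. The two sets are disjoint and both support pseudorandom distributions, so they are inseparable. ∎

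Clearly (b) implies (c). We now treat the other two implications.

### 5.1 The Case of Separable Pairs

Lower bounds on a concave envelope have short certificates, namely convex combinations. Upper bounds on $f^*$ have short certificates too, namely sets. A separator therefore yields an efficiently computable function lying between the two.

This function need not be concave, so we take its envelope and repeat. The resulting sequence increases within a constant-factor range, which forces its average to be nearly concave.

**Lemma 1.** *Assume (a). For every explicit family and fixed integer $m\ge1$, there are concave functions $\tilde f$ on $[0,1]^n$ with $f^+\le\tilde f\le f^*$ and polynomial-size $(1/m)$-evaluators. They are $\max_i f(\{i\})$-Lipschitz in the $\ell_1$ norm.*

The proof is in Appendix A. Together with (1) and swap rounding, it gives (b).

### 5.2 The Case of Inseparable Pairs

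Our hard reward gains a factor $\lambda=41/40$ at each of $L$ levels, whenever its argument concentrates in a hidden *cell* of that level. Many successive gains cannot all be available from one fractional point, because of (1). We therefore let a level have cells only after everything outside one cell of the preceding level has been closed off.

An efficient evaluator notices neither the appearance of new cells nor the closing of regions outside the support of its input. Concavity then forces it to account for all $L$ gains at the starting point.

The following definition isolates the structure we need. For a weight vector $x$, write $|x|$ for its total weight and $x(B)$ for its weight in $B$. Call $B$ *heavy* if $x(B)>\frac{16}{25}|x|$.

**Definition 2.** A *gated system* has a finite set $N$ of *nodes*, a positive integer $\Lambda\le|N|$, and a depth $L$. Put $\theta=\lambda^{-L}$. Each *instance* $z\in\{0,1\}^D$ specifies which strings $\pi\in\{0,1\}^D$ are *passwords* for each node. Nodes with a password are *open*, and form the set $A_z$. For each level $i\in[L]$, the instance also specifies a possibly empty collection of subsets of $N$, called *cells*. We require:

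- **(C1)** If level $i+1$ has a cell, then some cell of level $i$ contains $A_z$.
- **(C2)** Distinct cells of one level share at most $\theta\Lambda/4$ open nodes.
- **(C3)** Passwords can be checked efficiently. Given $z$ and a rational $x\in[0,1]^N$ supported on $A_z$ with $|x|\ge\theta\Lambda$, the heavy cells of each level can be listed efficiently.

Systems are indexed by a size parameter $w$. The quantities $D$, $|N|$ and $1/\theta$ are $\mathrm{poly}(w)$, and "efficiently" means by polynomial-size circuits.

A *ticket* is a triple $t=(z,v,\pi)$ in which $\pi$ is a password for $v$ under $z$. The next lemma places all instances inside one reward.

**Lemma 2.** *Every gated system yields an integer $M$, a rank $r=M\Lambda$, a ground set $V$ of polynomial size, and a monotone submodular $f:2^V\to[0,r]$ with $f(\emptyset)=0$ and singleton values at most $1$. Each ticket $t$ has a set $P_t\subseteq V$ of size $M$, and tickets for different nodes have disjoint sets. Both $f$ and $t\mapsto P_t$ have polynomial-size circuits.*

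*Fix $z$ and a password $\pi_v$ for each open node, and write $P(A)=\bigcup_{v\in A}P_{(z,v,\pi_v)}$. Then:*

*(Low) If $z$ has no cells, then $f(S)\le3\theta r$ for all $S\subseteq P(A_z)$ with $|S|\le r$.*

*(High) If $A\subseteq A_z$ has $\Lambda$ nodes and lies in a cell of every level, then $f(P(A))\ge r-1$.*

The proof is in Appendix B. In Appendix C we build a gated system from an arbitrary pair and obtain the following bound. The parameter $c$ is included for use in Sec. 6.

**Lemma 3.** *Suppose an inseparable pair exists, and fix $L$. There is a gated system of depth $L$ whose rewards $f$ have the following property for every $c\in(0,1]$. If $cf(S)+(1-c)|S|$ has relaxations of constant ratio $\alpha$ over the uniform matroid of rank $r$, with polynomial-size $\varepsilon$-evaluators, then*
$$\alpha\le(1+\varepsilon)^{L+1}\big(1-c+3\lambda^{-L}\big).$$

*Proof that (c) implies (a).* Suppose (a) fails. For each $L$, let $p_L(w)$ be a strictly increasing integer polynomial bounding the ground-set and circuit sizes in Lemma 3. Pad the reward with parameters $(L,w)$ by worthless elements to $n=2^L(2p_L(w)+1)$. These values of $n$ are distinct. For all other $n$, use the zero reward.

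This is one explicit family. A polynomial in $n$ is a polynomial in $w$ for each fixed $L$. Hence Lemma 3, with $c=1$, gives $\alpha\le3.03\,(1.01/1.025)^L$ for every $L$. No constant $\alpha>0$ satisfies this. ∎

## 6 Extensions

The proofs for this section are in Appendix D.

**Polynomial Loss.** In Lemma 3, the certificates that enforce (C1) grow from level to level, which confines the construction to constant depth. Pseudorandomness compresses them and allows logarithmic depth.

**Theorem 2.** *If one-way permutations exist, there are $\gamma>0$, an explicit family, and uniform matroids for which no relaxations with ratio $n^{-\gamma}$ have polynomial-size $0.01$-evaluators.*

**General Methods.** A *general method* is a polynomial-size circuit family that receives a circuit for a monotone submodular $f$, a rank $r$, and a point $y$. It must be a $0.01$-evaluator for some relaxation over the uniform matroid of rank $r$. That relaxation may depend arbitrarily on the input circuit.

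**Theorem 3.** *A general method with a constant ratio exists if and only if NP $\subseteq$ P/poly.*

**Bounded Curvature.** A reward has curvature at most $c$ if every marginal value of each element $i$ is at least $(1-c)f(\{i\})$. The linear function $\sum_i y_if(\{i\})$ is then a relaxation with ratio $1-c$, while offline algorithms approach $1-c/e$ [13].

**Theorem 4.** *Suppose an inseparable pair exists, and let $c\in(0,1)$ be rational. There is an explicit family of curvature at most $c$, with uniform matroids, such that the following holds. For every $\alpha>1-c$ there is $\varepsilon>0$ for which no relaxations with ratio $\alpha$ have polynomial-size $\varepsilon$-evaluators.*

**Evaluators with Memory.** The lower bounds use that $\Gamma$ sees only its current input. They no longer apply if the relaxation can be chosen as the queries arrive.

**Theorem 5.** *Let $f$ be given by a value oracle, with singleton values at most $1$, and let $\varepsilon>0$. A deterministic procedure answers adaptive queries $y_1,y_2,\ldots\in[0,1]^n$, using $\mathrm{poly}(n,t,1/\varepsilon)$ arithmetic operations and oracle calls for query $t$. Its answers are exact values and supergradients of one concave function $\tilde f$, depending on the queries, such that*
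$$f^+\le\tilde f\le\tfrac{e}{e-1}f^++\varepsilon.$$

By (1), swap rounding then gives $\mathbb E f(\Xi(y))\ge(1-1/e)^2(\tilde f(y)-\varepsilon)$ over every matroid.

## 7 Conclusion

Whether the sandwich property of [1] extends tractably to all explicit monotone submodular rewards is equivalent to a basic question about NP pairs. Under standard cryptographic assumptions, it does not. Our hard rewards are artificial, and the question remains open for natural classes such as deep compositions of threshold potentials. We also do not know whether an arbitrary inseparable pair forces a polynomial loss, or whether the evaluators in Theorem 1(b) can have size polynomial in $1/\varepsilon$.

# Appendices

## A Proof of Lemma 1

Let the *grid* be the points of $[0,1]^n$ whose coordinates are multiples of $2^{-n}$, and put $\mu=\max_i f(\{i\})$. For a nonnegative function $g$ on the grid, define
$$\hat g(y)=\max\Big\{\sum_j a_jg(y_j)-\mu\Big\|y-\sum_j a_jy_j\Big\|_1\Big\},$$
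where the maximum is over convex combinations of grid points. This function is concave, is $\mu$-Lipschitz, and dominates $g$ on the grid. Since $f^*$ is concave and $\mu$-Lipschitz, $g\le f^*$ implies $\hat g\le f^*$.

Let $g_0$ equal $f$ on $\{0,1\}^n$ and zero elsewhere on the grid. Then $f^+\le\hat g_0\le f^*$. Suppose $g_i\le f^*$ has polynomial-size circuits. For grid points $y$ and multiples $s$ of $2^{-n}$ in $[-2^{-n},f([n])]$, consider
$$\mathrm{Yes}=\{(y,s):\hat g_i(y)>s\},\qquad \mathrm{No}=\{(y,s):f^*(y)\le s\}.$$
Pad the encodings so that their length determines $n$. The two sets are disjoint. A No-witness is a set $S$. A Yes-witness is a convex combination: by Carathéodory's theorem $n+2$ points suffice, and their coefficients can be taken to solve a polynomial-size linear program. By (a), there is a polynomial-size separator.

The separator accepts $s=-2^{-n}$ and rejects $s=f([n])$. Binary search therefore finds a rejected $s$ such that $s-2^{-n}$ is accepted. Set $g_{i+1}(y)=s$.

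Rejection gives $\hat g_i(y)\le s$. Acceptance gives $f^*(y)>s-2^{-n}$, and hence $f^*(y)\ge s$, because $f^*(y)$ is a multiple of $2^{-n}$. Thus $g_{i+1}$ has polynomial-size circuits, and on the grid
$$g_i\le\hat g_i\le g_{i+1}\le f^*.$$

After $m$ steps, put
$$\tilde f=\frac1m\sum_{i=0}^{m-1}\hat g_i,\qquad \Gamma=\frac1m\sum_{i=1}^{m}g_i.$$
Then $\tilde f$ is concave and $\mu$-Lipschitz, with $f^+\le\tilde f\le f^*$. By (1), $f^*\le2f^+$. So on the grid,
$$\tilde f\le\Gamma\le\tilde f+\frac{f^*-\hat g_0}{m}\le\Big(1+\frac1m\Big)\tilde f.\qquad∎$$

## B Proof of Lemma 2

### B.I A Function of Node Weights

Define $\varphi(\tau)=1$ on $[0,16/25]$ and $\varphi(\tau)=(25\tau+16)/(40\sqrt\tau)$ on $[16/25,1]$. Then $\varphi\ge1$ and $\varphi(1)=\lambda$. Let
$$g(a,b)=\sqrt{a+b}\;\varphi\big(a/(a+b)\big).$$
For $b\ge9a/16$, this equals $\sqrt{a+b}$. For $b\le9a/16$, it equals $(41a+16b)/(40\sqrt a)$, and
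$$g_a=\frac{41a-16b}{80a^{3/2}},\quad g_b=\frac{2}{5\sqrt a},\quad g_{aa}=\frac{48b-41a}{160a^{5/2}},\quad g_{ab}=-\frac1{5a^{3/2}},\quad g_{bb}=0.$$
The values and gradients of the two pieces agree on their common boundary. Hence, away from the origin, both partial derivatives of $g$ are continuous, nonnegative, nonincreasing in both arguments, and less than $(a+b)^{-1/2}$.

Fix $z$. For nonzero $x\in[0,1]^{A_z}$, let $\tau_i(x)$ be the largest share $x(B)/|x|$ of a level-$i$ cell, or zero if that level has no cells. Put $G(0)=0$ and
$$G(x)=\sqrt{|x|}\prod_{i=1}^L\varphi(\tau_i(x)),\qquad \Psi=\theta\Lambda+\theta\sqrt\Lambda\,G,\qquad \Phi_z(x)=\min\{|x|,\Psi(x)\}.$$

**Claim.** *The right partial derivatives of $\Phi_z$ lie in $[0,1]$ and are nonincreasing in $x$.*

*Proof.* Let $j$ be the highest level with a cell, or $j=1$ if there are none. By (C1), $\tau_i\equiv1$ for $i<j$. Therefore $G(x)=\lambda^{j-1}\sqrt{|x|}\,\varphi(\tau_j(x))$.

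Consider the convex region $|x|\ge\theta\Lambda$. Two cells with shares at least $16/25$ would have common weight at least $7|x|/25>\theta\Lambda/4$. By (C2), at most one level-$j$ cell has such a share. So, locally,
$$G(x)=\lambda^{j-1}g\big(x(B),|x|-x(B)\big)$$
for one fixed, possibly empty, set $B$. Throughout the region, the partial derivatives of $G$ are therefore nonnegative, nonincreasing, and less than $G(x)/|x|$.

If $\Psi(x)\le|x|$, then $x$ lies in this region, and the partial derivatives of $\Psi$ are less than $1$ at $x$ and at every $x'\ge x$. Hence the set $\{x:\Psi(x)\le|x|\}$ is upward closed. The right partial derivatives of $\Phi_z$ equal those of $\Psi$ on this set and equal $1$ off it. ∎

Two consequences of the definition will be needed. If there are no cells and $|x|\le\Lambda$, then $\Phi_z(x)\le2\theta\Lambda$. If $A$ is as in (High), then $\Phi_z(\mathbf 1_A)=\Lambda$.

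### B.II From Node Weights to Sets

**Parameters.** Put $d=2D$. Let $M$ be the least power of $16$ with $M^{1/4}\ge100\,d|N|/\theta$. Set
$$k=M^{3/4},\qquad J=\lfloor k/(2d)\rfloor,\qquad r=M\Lambda.$$
Since $J\ge k/(4d)$, these choices give
$$\max\{|N|,2r/k\}\le J,\qquad \frac{2Mr}{k}<\frac{k^2}{16d}\le\frac{Jk}{4},\qquad 2k|N|+1\le\theta r. \tag{2}$$

**Rational values.** For $x\in\mathbb N^{A_z}$, let $\bar x$ be $x$ with every coordinate truncated at $M$. With $C=M|N|$, define
$$\hat\Phi_z(x)=\frac{\lfloor C^3M\Phi_z(\bar x/M)\rfloor+|\bar x|(2C-|\bar x|)}{C^3+2C},\qquad \Delta_z(x)=|x|-\hat\Phi_z(x).$$
On $\{0,\dots,M\}^{A_z}$, the floor changes each second difference by less than $2$, and the quadratic term contributes $-2$. So the unit increments of $\hat\Phi_z$ lie in $[0,1]$ and are nonincreasing. Truncation preserves both properties. Thus the unit increments of $\Delta_z$ lie in $[0,1]$ and are nondecreasing. Also $\hat\Phi_z(0)=0$ and $|\hat\Phi_z(x)-M\Phi_z(\bar x/M)|\le1$.

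The function $\hat\Phi_z$ can be computed exactly. For weights of total less than $\theta\Lambda$, $\Phi_z$ is that total. Otherwise (C3) gives the rational number $G^2$, and the floor is found by binary search.

**The reward.** Let $\mathbb F$ be the field of size $M$, and $V=N\times\mathbb F^2$. For a ticket $t=(z,v,\pi)$, let $p_t$ be the polynomial whose $d$ coefficients are the bits of $(z,\pi)$. Put
$$P_t=\{(v,a,p_t(a)):a\in\mathbb F\}.$$
Sets of distinct tickets share fewer than $d$ elements.

For $U\subseteq V$ and a set $I$ of tickets, define
$$\xi_t(U,I)=\mathbf 1[t\in I]\,\big(|U\cap P_t|-k\big)_+,\qquad x^z_v(U,I)=\sum_\pi\xi_{(z,v,\pi)}(U,I),$$
$$H(U,I)=|U|+k|I|-\sum_z\Delta_z\big(x^z(U,I)\big).$$
The reward is
$$f(S)=\min\Big\{r,\ \min_{U\supseteq S,\ |I|\le J}H(U,I)\Big\}.$$

If $|I|\le J$, each $P_t$ with $t\in I$ has at most $Jd\le k/2$ elements in the other sets of $I$. So $\xi_t$ is at most the number of elements of $U$ that lie in $P_t$ and in no other set of $I$. Hence $\sum_t\xi_t\le|U|$, and
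$$H(U,I)\ge|U|+k|I|-\sum_t\xi_t\ge k|I|. \tag{3}$$

### B.III Properties of the Reward

**Monotonicity and submodularity.** The function $f$ is monotone by definition. It is nonnegative by (3), and taking $I=\emptyset$ gives $f(S)\le|S|$.

Each $\xi_t$ is nondecreasing and supermodular in $(U,I)$. Let $a,b,x_\cap,x_\cup$ be the values of $x^z$ at two pairs, their intersection, and their union. Then $x_\cap\le a,b$ and $x_\cup\ge a+b-x_\cap$. Therefore
$$\Delta_z(x_\cup)\ge\Delta_z(a+b-x_\cap)\ge\Delta_z(a)+\Delta_z(b)-\Delta_z(x_\cap),$$
so $H$ is submodular in $(U,I)$.

Now take $S,S'\subseteq V$. If either has value $r$, the submodular inequality for $f$ follows from monotonicity and $f\le r$. Otherwise, take minimizers $(U,I)$ and $(U',I')$. By (3) and (2), $|I\cup I'|<2r/k\le J$. Their union and intersection are thus admissible for $S\cup S'$ and $S\cap S'$. Submodularity of $H$ gives the inequality for $f$.

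**Relevant tickets.** Call $t$ *relevant* to $S$ if $|S\cap P_t|>k/2$. The inner minimum is attained using relevant tickets only.

Indeed, suppose $t\in I$ is not relevant. Remove it from $I$, and delete from $U$ the elements of $P_t$ lying neither in $S$ nor in another set of $I$. At most $k/2+Jd\le k$ elements of $U\cap P_t$ remain, so at least $\xi_t$ are deleted. The other $\xi_{t'}$ are unchanged, and $\sum_z\Delta_z$ decreases by at most $\xi_t$. So $H$ does not increase.

**Evaluation.** If $H(U,I)<r$ for an admissible pair, then (3) gives $|I|<r/k$ and $|U|<r+Mr/k$. Thus $f(S)=r$ whenever $|S|\ge2Mr/k$.

For smaller $S$, (2) gives $k/2>\sqrt{d|S|}$. We can therefore list all relevant tickets by applying (T1) at each node and checking passwords. There are fewer than $J$ of them, since $J$ would cover at least
$$Jk/2-J^2d/2\ge Jk/4>|S|$$
elements of $S$. The constraint $|I|\le J$ is then vacuous, and (T3) computes $f(S)$.

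**(Low).** Take $U=S$, and let $I$ consist of the chosen ticket for each open node. Their sets are disjoint and cover $S$, so $0\le|S|-|x^z|\le k|N|$. In particular $|x^z|\le M\Lambda$. By (2),
$$f(S)\le2k|N|+\hat\Phi_z(x^z)\le2k|N|+2\theta r+1\le3\theta r.$$

**(High).** For $S=P(A)$, only the $\Lambda$ tickets forming $S$ are relevant. With these tickets, $x^z(U,I)\le M\mathbf 1_A$. Hence, for $U\supseteq S$,
$$H(U,I)\ge r-\Delta_z(M\mathbf 1_A)=\hat\Phi_z(M\mathbf 1_A)\ge r-1.\qquad∎$$

## C Proof of Lemma 3

### C.I Indistinguishable Distributions

We begin with the standard minimax argument behind hard-core distributions [26].

**Lemma 4.** *Let (Yes, No) be inseparable and $p$ a polynomial. For infinitely many $w$, there are distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ on the $w$-bit strings of Yes and No that no circuit of size $p(w)$ distinguishes with advantage greater than $1/p(w)$.*

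*Proof.* Suppose not, and take any large $w$ at which both languages are nonempty. One player picks $(u,u')\in\mathrm{Yes}\times\mathrm{No}$. The other picks a circuit $T$ of size $p(w)$, or its negation, and receives $T(u)-T(u')$.

By the minimax theorem, some distribution over circuits earns at least $1/p(w)$ against every $(u,u')$. By Hoeffding's inequality, some sample of $O(w\,p(w)^2)$ circuits approximates its acceptance probability within $1/(3p(w))$ on all $w$-bit inputs. Thresholding the sample average separates the pair, a contradiction. ∎

These distributions need not be efficiently samplable.

### C.II The Gated System

**Codes.** Choose powers of two $q_L,\dots,q_1$, in this order, such that
$$q_i\ge\frac{16}{\eta_i^2},\qquad\text{where}\quad \eta_i=\frac{\theta}{4\prod_{h>i}q_h}.$$
These constants depend only on $L$.

For a message length $d_i$ specified below, let $\mathbb K_i$ be the smallest extension of $\mathbb F_{q_i}$ with $|\mathbb K_i|\ge32d_i/\eta_i^3$. The *positions* are $R_i=\mathbb K_i^2$. View $\kappa\in\{0,1\}^{d_i}$ as a polynomial of degree less than $d_i$. For $\beta\in\mathbb F_{q_i}$, define the word
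$$W_{\kappa,\beta}(s,a)=\mathrm{Tr}\big(a\,\kappa(s)\big)+\beta,$$
where Tr is the trace onto $\mathbb F_{q_i}$. Distinct pairs $(\kappa,\beta)$ give words that agree on at most a fraction $d_i/|\mathbb K_i|+1/q_i\le\eta_i$ of the positions.

All words having agreement at least $\eta_i$ with a received word can be listed in polynomial time, as follows. Fix $\beta$. For each $s$, list the $u\in\mathbb K_i$ for which $a\mapsto\mathrm{Tr}(au)+\beta$ has agreement at least $\eta_i/2$ with row $s$.

Distinct $u$ agree on a $1/q_i$ fraction of the row. So any $m$ listed values satisfy $m\eta_i/2-m^2/(2q_i)\le1$. This fails for $m=\lceil4/\eta_i\rceil$, so each list has size at most $4/\eta_i$. A sought polynomial $\kappa$ passes through at least $\eta_i|\mathbb K_i|/2$ of the at most $4|\mathbb K_i|/\eta_i$ listed points $(s,u)$. It is therefore found by (T1).

**Nodes and passwords.** Let
$$N=\prod_{i=1}^L(R_i\times\mathbb F_{q_i}),\qquad \Lambda=\prod_{i=1}^L|R_i|.$$
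An instance consists of $w$-bit strings: a *gate* $z_i$ for every level, and a *lock* $z_{i,\rho,b}$ for every level, position $\rho\in R_i$, and symbol $b\in\mathbb F_{q_i}$. A password for $v=((\rho_i,b_i))_{i=1}^L$ is a list of Yes-witnesses for its $L$ locks $z_{i,\rho_i,b_i}$. Instances and passwords are padded to a common length $D$.

**Keys and cells.** A level-$1$ *key* is a Yes-witness for $z_1$. For $i\ge2$, a level-$i$ key consists of a Yes-witness for $z_i$ and a *closing certificate*. This certificate contains:

- a level-$(i-1)$ key $\kappa$ and a symbol $\beta\in\mathbb F_{q_{i-1}}$;
- a No-witness for every lock $z_{i-1,\rho,b}$ with $b\ne W_{\kappa,\beta}(\rho)$.

This determines the key length $d_i$, and then $R_i$, by induction on $i$. Since $L$ is fixed, all sizes are polynomial in $w$.

Each level-$i$ key $\kappa$ and symbol $\beta$ define a cell
$$B(\kappa,\beta)=\{v:b_i=W_{\kappa,\beta}(\rho_i)\}.$$

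**Verification.** A lock with a No-witness has no Yes-witness. So a closing certificate places all open nodes in the cell it names, which proves (C1).

Suppose level $i$ has a cell. By (C1), for every $h<i$ the symbol $b_h$ of an open node is determined by $\rho_h$. The number of open nodes with a given $(\rho_i,b_i)$ is therefore at most
$$\frac{\Lambda}{|R_i|}\prod_{h>i}q_h=\frac{\theta\Lambda}{4\eta_i|R_i|}. \tag{4}$$
Distinct words agree on at most $\eta_i|R_i|$ positions, so (C2) follows.

For (C3), form a received word by taking the symbol of largest $x$-weight at each position. Let $B$ be heavy. Wherever the received symbol differs from that of $B$, the weight inside $B$ is at most the weight outside it. So the agreeing positions carry weight at least $2x(B)-|x|>\theta\Lambda/4$ inside $B$. By (4), there are more than $\eta_i|R_i|$ of them. We decode, discard invalid keys, and compute the weights of the remaining cells.

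### C.III The Hybrid Argument

Apply Lemma 2. Let $\tilde f$ and $\Gamma$ be the assumed relaxation and evaluator for $cf(S)+(1-c)|S|$. Truncating both at $r$ preserves their properties, so assume $0\le\Gamma\le r$.

Use lexicographically first witnesses throughout. For $A\subseteq A_z$ with $|A|\ge\Lambda$, let
$$y(z,A)=\frac{\Lambda}{|A|}\mathbf 1_{P(A)}\in\mathcal Y.$$
For all sets $A$ below, $|A|/\Lambda$ is a power of two that is at most $|N|$, so $\Gamma$ applies to these points.

Take $w$, $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ from Lemma 4, for a sufficiently large polynomial $p$. For $i\in\{0,\dots,L\}$, *Experiment $i$* generates an instance as follows.

- For $h=1,\dots,i$ in order, draw the gate $z_h$ from $\mathcal D_{\rm yes}$. Form its key $\kappa_h$, using $(\kappa_{h-1},\beta_{h-1})$ in the certificate when $h\ge2$. Draw $\beta_h$ uniformly. Draw each lock $z_{h,\rho,b}$ from $\mathcal D_{\rm yes}$ if $b=W_{\kappa_h,\beta_h}(\rho)$, and from $\mathcal D_{\rm no}$ otherwise.
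- For $h>i$, draw the gate from $\mathcal D_{\rm no}$ and all locks from $\mathcal D_{\rm yes}$.

All draws use fresh randomness. Put $A_i=\bigcap_{h\le i}B(\kappa_h,\beta_h)$, with $A_0=N$. These nodes are open, and $|A_i|=\Lambda\prod_{h>i}q_h$. Let $Z_i$ be the expectation of $\Gamma(y(z,A_i))/r$ in Experiment $i$.

**Endpoints.** Experiment $0$ has no cells, so (Low) bounds every possible outcome of rounding. In Experiment $L$ the point is integral, and (High) applies. Thus
$$\alpha Z_0\le(1+\varepsilon)(1-c+3\theta),\qquad Z_L\ge1-1/r. \tag{5}$$

**One level.** We pass from Experiment $i-1$ to Experiment $i$ in three moves.

1. Switch the gate $z_i$ from $\mathcal D_{\rm no}$ to $\mathcal D_{\rm yes}$. The key $\kappa_i$ now exists.
2. Draw $\beta_i$ and replace $A_{i-1}$ by $A_i$.
3. Switch the level-$i$ locks off the word $W_{\kappa_i,\beta_i}$ to $\mathcal D_{\rm no}$, one at a time.

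In each switch, neither the current node set nor its passwords depend on the switched string. Fix all other randomness, and build that set and those passwords into a circuit. The point $y$, and hence $\Gamma(y)/r\in[0,1]$, is then a polynomial-size function of the switched string alone. A difference in its expectation gives the same distinguishing advantage after thresholding. For a large enough polynomial $p$, each switch therefore changes the expectation by at most $1/(wD)$.

In the second move, the cells $B(\kappa_i,\beta)$ split $A_{i-1}$ into equal parts. So $y(z,A_{i-1})=\mathbb E_{\beta_i}\,y(z,A_i)$, and concavity gives
$$\Gamma(y(z,A_{i-1}))\ge\mathbb E_{\beta_i}\tilde f(y(z,A_i))\ge\frac{\mathbb E_{\beta_i}\Gamma(y(z,A_i))}{1+\varepsilon}.$$

There are at most $D$ switches over all levels. Consequently,
$$Z_0\ge(1+\varepsilon)^{-L}Z_L-1/w. \tag{6}$$
Combine (5) and (6), and let $w\to\infty$ along the lengths given by Lemma 4. Since $r\to\infty$ as well, the lemma follows. ∎

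## D Extensions

### D.I Proof of Theorem 2

A one-way permutation gives, for any polynomial output length, a pseudorandom generator Gen whose first $w$ output bits are a permutation of its $w$-bit seed [27, Sec. 3.4]. For locks, use the pair and the two pseudorandom distributions from Corollary 1.

Take $L=\lceil\log_2w\rceil$. By (T2), there is a binary code $\kappa\mapsto W_\kappa$ for $w$-bit messages, of length $R=\mathrm{poly}(w)$, that is list decodable from agreement $1/2+\theta2^{-L}/8$. Set $W_{\kappa,\beta}=W_\kappa\oplus\beta$ for a bit $\beta$.

All levels now share one position coordinate:
$$N=[R]\times\{0,1\}^L,\qquad\Lambda=R.$$
Locks, passwords, cells and closing certificates are defined as before. A level-$i$ key is now a $w$-bit seed $\kappa$ for which $z_i\oplus\mathrm{Gen}(\kappa)$ consists of $3w$ zeros followed by a valid closing certificate. The certificate is empty at level $1$. Since keys have only $w$ bits, all gates have polynomial length.

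Condition (C1) holds as before. Each level has at most one key, and its two cells are disjoint, which gives (C2).

For (C3), let $a_\rho\in[-2^L,2^L]$ be the weight at position $\rho$ with $b_i=0$, minus the weight there with $b_i=1$. A heavy cell with key $\kappa$ gives
$$\Big|\sum_\rho a_\rho(-1)^{W_\kappa(\rho)}\Big|>\theta R/4.$$
The vector $2^{-L}a$ is the average of the sign vectors $(\mathrm{sign}(2^{-L}a_\rho-\zeta))_\rho$ over uniform $\zeta\in[-1,1]$. There are at most $R+1$ such vectors. One of them, or its negation, has agreement at least $1/2+\theta2^{-L}/8$ with $W_\kappa$. Decoding all of them finds $\kappa$.

Repeat Appendix C.III, with gates above the current level drawn uniformly. In the first move, replace the uniform gate by $\mathrm{Gen}(\kappa_i)$ XORed with the zeros and the certificate, for a fresh seed $\kappa_i$. The certificate is independent of that seed, so this change is indistinguishable. The third move is also valid, since the next gate is still uniform and contains no witnesses.

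Experiment $0$ has a cell with probability at most $2^{-2w}$. Thus, for all large $w$, (5) and (6) hold up to a negligible term. With $c=1$ and $\varepsilon=0.01$, they give
$$\alpha=O\big((1.01/1.025)^L\big)=w^{-\Omega(1)}.$$
Since $n=\mathrm{poly}(w)$, the theorem follows. ∎

### D.II Proof of Theorem 3

If NP $\subseteq$ P/poly, polynomial-size circuits compute $f^*$ from a circuit for $f$. This gives ratio $1-1/e$.

Otherwise, SAT and its complement are inseparable. Lemma 4 applies to them, since its proof uses no witnesses. Use Appendix C with two changes. A level-$i$ key is simply a satisfying assignment for $z_i$. The reward is built for a single instance $z$, which is written into its circuit, and all other instances have no passwords or cells.

The argument uses the method's guarantee only at the endpoints and in the second move. In each such instance, the satisfiable gates form an initial segment $1,\dots,i$, and the open nodes lie in a cell of every level below $i$. Hence (C1) holds without closing certificates, and (C2) and (C3) follow as before. The input circuit therefore computes a monotone submodular function.

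In the switches, the input circuit is itself a polynomial-size function of the switched string. So (5) and (6) still hold, giving $\alpha\le3.03\,(1.01/1.025)^L$ for every $L$. ∎

### D.III Proof of Theorem 4

All marginal values of $cf(S)+(1-c)|S|$ lie in $[1-c,1]$, so its curvature is at most $c$. Combine the rewards for all $L$ into one family as in Sec. 5.2. Given $\alpha>1-c$, choose $L$ with $1-c+3\lambda^{-L}<\alpha$. A sufficiently small $\varepsilon$ then contradicts Lemma 3. ∎

### D.IV Proof of Theorem 5

Put $\nu=e/(e-1)$. Given prices $p\in[0,\nu]^n$, order the elements greedily by marginal value per unit price, with free elements first. The best prefix $S$ satisfies
$$\nu f(S)-p(S)\ge f(O)-p(O)\quad\text{for every }O. \tag{7}$$
This is the classical greedy analysis [28]. If $p(O)=0$, the free prefix contains $O$. Otherwise, interpolate prefix value linearly against cost to obtain a function $\psi$. Submodularity gives $\psi'\ge(f(O)-\psi)/p(O)$, so $\nu\psi(p(O))\ge f(O)$. The point $(p(O),\psi(p(O)))$ is a convex combination of two prefixes, and one of them satisfies the inequality for $O$.

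We maintain affine functions $\ell_s$ and answers $v_s=\ell_s(y_s)$ such that, for all past queries $s,s'$,
$$\ell_s\ge f^+,\qquad \ell_s(y_{s'})\ge v_{s'},\qquad v_s\le\nu f^+(y_s)+\varepsilon\Big(1-\frac1{s+1}\Big). \tag{8}$$

Consider query $y_t$. For prices $p$, let $(x_p,u_p)$ maximize $u-p\cdot x$ over the past pairs $(y_s,v_s)$ and the pairs $(\mathbf 1_S,\nu f(S))$ given by greedy prefixes. Define
$$\ell^p(y)=u_p+p\cdot(y-x_p).$$
This function dominates all past answers. By (7), it also dominates $f$ at integral points, and hence dominates $f^+$.

Run online gradient descent [29] over $p\in[0,\nu]^n$, with the linear loss whose gradient is $y_t-x_p$ at the current iterate. After $\mathrm{poly}(n,t,1/\varepsilon)$ steps, its average regret is at most $\varepsilon/(t(t+1))$. Writing bars for averages over the iterates, we get
$$\overline{\ell^p(y_t)}\le\bar u-\nu\|(\bar x-y_t)_+\|_1+\frac{\varepsilon}{t(t+1)}.$$
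By (8) and concavity, $\bar u\le\nu f^+(\bar x)+\varepsilon(1-1/t)$. Also $f^+(\bar x)\le f^+(y_t)+\|(\bar x-y_t)_+\|_1$, since all marginal values lie in $[0,1]$. So some iterate meets the third condition of (8) at $y_t$.

Choose $\ell_t$ to be lowest at $y_t$ among the iterates $\ell^p$ and all earlier $\ell_s$. Return its value and gradient. This preserves (8). Finally,
$$\tilde f=\min\Big\{\nu f^++\varepsilon,\ \inf_s\ell_s\Big\}$$
is concave and has the stated bounds. It lies below each $\ell_s$ and equals it at $y_s$, so every answer is an exact value and supergradient of $\tilde f$. ∎
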